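# A Constant-Factor Approximation for Average Regret Minimization in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

From $n$ objects with $d$ attributes, we want to select $q$ so that users with linear preferences lose as little utility as possible on average. Storandt and Funke approximated the utility that is retained, in time polynomial for fixed $d$. We approximate the utility that is lost, the average regret itself, within an absolute constant factor. The algorithm outputs exactly $q$ objects and runs in randomized polynomial time with $d$ as part of the input. Its approximation guarantee holds for every log-concave distribution of preferences, whereas no finite factor is achievable for general distributions unless P = NP. We also compute a single permutation whose first $\lfloor(1+\varepsilon)q\rfloor$ objects have at most $\mathrm{poly}(1/\varepsilon)$ times the regret of the best $q$ objects, for all $q$ and in every dimension. Without this slack, the best possible factor lies between $\Omega(d/\log d)$ and $O(d^2)$.

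## Introduction

A shop that displays only a few of its products disappoints the customers whose favorite is missing. Suppose that a customer with weight vector $\alpha$ values a product $s$ at $\alpha^Ts$. Showing a subset $A$ in place of the catalogue $S$ then costs this customer

$$\max_{s\in S}\alpha^Ts-\max_{s\in A}\alpha^Ts .$$

Storandt and Funke (2019) proposed to minimize the average of this loss over all convex weight vectors. They also asked for an ordering of the catalogue in which each prefix has small regret.

Their greedy algorithm retains a fraction $1-1/e$ of the optimal average happiness. As they point out, this says little about the regret when the optimal happiness is close to 1. That is the typical situation: many regret values in their experiments are below $10^{-3}$, while the guarantee only promises about $0.37$. Moreover, their bound for one evaluation of the regret is $O(n^{d^2/4})$. In this paper, we obtain a relative guarantee for the regret, with a factor independent of $d$ and a running time polynomial in $d$.

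### Related Work

Regret minimizing sets go back to (Nanongkai et al. 2010). Most later work concerns the maximum regret; see for example (Agarwal et al. 2017).

For the average regret, the multiplicative bounds in (Storandt and Funke 2019) depend on the optimal happiness or on the steepness of the objective. Steepness also governs the bound of Zeighami and Wong (2019) for the related average regret ratio and, under the name curvature, the general bound for supermodular minimization (Sviridenko, Vondrák, and Ward 2015). Bounds of this kind diverge as soon as one point of $S$ is nearly redundant. Zeighami and Wong further solve their problem exactly for $d=2$ and prove NP-hardness for general distributions. Greedy extension gives a relative guarantee if the size may grow by a factor logarithmic in the quality of a starting solution (Boutsidis, Liberty, and Sviridenko 2015). Work on expected maxima of random variables approximates the retained value (Mehta et al. 2020) or allows an additive error (De et al. 2024). We are not aware of a previous constant-factor approximation for the average regret in unbounded dimension.

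For permutations, Storandt and Funke minimize the sum of the regrets of all prefixes. This is a min-sum covering objective (Streeter and Golovin 2008), and a bound on it does not control long prefixes with tiny regret. We seek a guarantee for each prefix, as in the online median problem (Mettu and Plaxton 2003).

Several of our tools are borrowed. The algorithm is a version of floating search from feature selection (Pudil, Novovičová, and Kittler 1994; Nakariyakul and Casasent 2009). From metric clustering we take capturing (Arya et al. 2004), thinning out an optimal solution (Cohen-Addad, Klein, and Mathieu 2016), interpolating between a small and a large solution (Jain and Vazirani 2001), and the stepwise analysis of reverse greedy (Chrobak, Kenyon, and Young 2006). Those arguments rely on the triangle inequality, which is not available for regret.

### Contribution

Our main result is that floating search finds, for all $q$ at once, a set of exactly $q$ points whose average regret is within an absolute constant of the optimum (Theorems 14 and 20). The key observation is that the users who choose a given point form a convex set. On this set, log-concavity can replace the triangle inequality without any loss in the dimension. The constant we prove is very large, so the result is a statement about approximability and not a practical error bound.

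For permutations, we show that a slack of $1+\varepsilon$ in the prefix length allows a factor $(2/\varepsilon)^{O(1)}$ in every dimension (Theorem 15). Without slack, we achieve $O(d^2)$ (Theorem 17). A polynomial dependence on $1/\varepsilon$ and on $d$, respectively, is necessary even with unlimited running time (Theorem 18).

## Preliminaries

We first fix the model and the two problems.

### Basic Setting and Properties

In the *standard setting*, $S\subset\mathbb R^d_+$ consists of $n$ points, $\Omega=\{\alpha\in\mathbb R^d_+:\sum_i\alpha_i=1\}$, and $\mu$ is the uniform probability measure on $\Omega$. We identify a point $s$ with the function $s(\alpha)=\alpha^Ts$.

Unless stated otherwise, we only assume that $\Omega$ is convex, that the probability measure $\mu$ has a log-concave density on $\Omega$ (relative to its affine hull), and that $S$ consists of $n$ distinct affine functions on $\Omega$. For nonempty $A\subseteq S$, let $f_A=\max_{s\in A}s$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and we omit $d\mu$ from integrals.

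**Definition 1 (Average Regret)** *The regret of a nonempty set $A\subseteq S$ is $r(A)=\int_\Omega(f_S-f_A)$.*

The measure of Storandt and Funke is $r_{avg}(A,S)=r(A)/\int_\Omega f_S$. The denominator does not depend on $A$, so both measures have the same approximation factors.

The *cell* of $a\in A$ is $V_A(a)=\{\alpha\in\Omega:a(\alpha)=f_A(\alpha)\}$. The cells of $A$ are convex and partition $\Omega$ up to null sets. Conditioning $\mu$ on a convex set of positive measure again gives a log-concave density. By the theorem of Prékopa (1971), every probability measure $\nu$ with such a density satisfies

$$\nu(\lambda X+(1-\lambda)Y)\ge\nu(X)^\lambda\,\nu(Y)^{1-\lambda}$$

for convex sets $X,Y$ and $0<\lambda<1$. In particular, $t\mapsto\nu(\varphi\ge t)$ is log-concave for every concave function $\varphi$.

### Optimization Problems

**Definition 2 (Regret Minimization Problem)** *Given $S$ and $q$, find a set of $q$ points attaining $\mathrm{OPT}_q=\min\{r(A):A\subseteq S,\ |A|=q\}$.*

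**Definition 3 (Competitive Permutation)** *For a permutation of $S$, let $S_m$ be the set of its first $m$ points, with $S_m=S$ for $m\ge n$. The permutation is $\kappa$-competitive with slack $\varepsilon\ge0$ if $r(S_{\lfloor(1+\varepsilon)q\rfloor})\le\kappa\,\mathrm{OPT}_q$ for $q=1,\dots,n$.*

The greedy algorithm has no bounded approximation factor.

**Example 4** *Take the standard setting with $S=\{(1,0),(0,1),(\frac12+\delta,\frac12+\delta)\}$ for small $\delta>0$. Greedy picks the third point first, and its regret for $q=2$ is $(\frac12-\delta)^2/2$. The first two points have regret $\delta^2$.*

Some assumption on $\mu$ is needed for any algorithm. If $\mu$ were uniform on the $d$ corners of the simplex and $S$ consisted of the incidence vectors of a set system, then regret zero would mean a set cover (compare Zeighami and Wong 2019). Every finite factor would then be NP-hard to achieve. Exact optimization remains hard for the uniform distribution.

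**Theorem 5** *The regret minimization problem is NP-hard in the standard setting if $d$ is part of the input.*

*Proof.* We reduce from independent set in cubic graphs (Garey and Johnson 1979). For a graph with $d\ge30$ edges, let $S$ contain $s_0=(\frac12,\dots,\frac12)$ and the edge incidence vector $s_v$ of each vertex $v$. A set $A$ without $s_0$ has

$$\int f_A\le3\int\max_i\alpha_i=\frac3d\sum_{i=1}^d\frac1i<\frac12,$$

so every optimal set contains $s_0$. By symmetry, $g=\int(s_v-\frac12)_+$ does not depend on $v$. Two functions $s_u,s_v$ both exceed $\frac12$ on a set of positive measure exactly if $u$ and $v$ are adjacent. Hence a $q$-set $A\ni s_0$ has $\int f_A\le\frac12+(q-1)g$, with equality exactly if its $q-1$ vertices are independent. ∎

Throughout, let $\eta=1/(8n)$. An *evaluation* of $A$ returns $r(A)$ up to relative error $\eta/8$. We first describe the algorithms in terms of evaluations and implement these afterwards.

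## Log-Concavity and Approximation

The analysis compares two rates. While a solution is far from optimal, adding points lowers its regret exponentially in the number of points added. Removing the same number of points again raises the regret only polynomially. Both rates follow from one inequality for concave functions.

### Extrapolating from a Fraction of the Users

A concave function that is close to zero on a fixed fraction of a convex set cannot have a large positive part on the rest. This is closely related to the small deviation inequality of Paouris and Valettas (2018). We prove the form that we need.

**Lemma 6** *Let $V\subseteq\Omega$ be convex with $\mu(V)>0$, and let $\varphi$ be concave and integrable on $V$. Let $E\subseteq V$ satisfy $\mu(E)\ge p\,\mu(V)$ with $p>0$.*

*(a) We have $\int_V\varphi_+\le10\,p^{-2}\int_E|\varphi|$.*

*(b) If $p=0.99$, then $\int_{V\setminus E}\varphi_+\le\frac12\int_E|\varphi|$.*

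*Proof.* After conditioning on $V$, we may assume $\mu(V)=1$. Put $D=\int_E|\varphi|$ and $G(t)=\mu(\varphi\ge t)$.

Suppose that $\mu(|\varphi|<T)\ge w>0$. Then $G(T)\le G(-T)-w\le(1-w)G(-T)$. For $t\ge T$ and $\lambda=2T/(t+T)$, log-concavity gives $G(T)\ge G(t)^\lambda G(-T)^{1-\lambda}$. Therefore

$$G(t)\le(1-w)^{1/\lambda}\le(1-w)^{t/(2T)}\qquad\text{for all }t\ge T.$$

(a) Let $T>2D/p$. By Markov's inequality on $E$, we may take $w=p/2$. Hence

$$\int_V\varphi_+=\int_0^\infty G(t)\,dt\le T+\int_0^\infty e^{-pt/(4T)}\,dt\le\frac{5T}p .$$

Now let $T$ decrease to $2D/p$.

(b) Let $T>4D$. We may take $w=0.74$, so that $1-w<1/e$. Since $\mu(V\setminus E)\le0.01$,

$$\int_{V\setminus E}\varphi_+\le0.01\cdot10T+\int_{10T}^\infty e^{-t/(2T)}\,dt=(0.1+2e^{-5})\,T\le\frac T8 .$$

Now let $T$ decrease to $4D$. ∎

### Removing Points

We identify dispensable points of a set $B$ by comparing its cells with those of a second set $A$. The two sets may overlap.

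**Definition 7 (captures, free)** *Let $A,B\subseteq S$ be nonempty. A point $b\in B$ captures $a\in A$ if*

$$\mu\big(V_A(a)\cap V_B(b)\big)\ge0.99\,\mu\big(V_A(a)\big)>0 .$$

*It is free with respect to $A$ if it captures no point of $A$.*

No point is captured twice, so at least $|B|-|A|$ points of $B$ are free. If $|B|=1$, no point is free. For $|B|\ge2$, the *loss* of $b\in B$ is $\ell_B(b)=r(B-b)-r(B)$. From now on, let $c=2\cdot10^5$.

**Lemma 8** *The set $F$ of points of $B$ that are free with respect to $A$ satisfies $\sum_{b\in F}\ell_B(b)\le c\,(r(A)+r(B))$.*

*Proof.* The sum equals $\int g$ for $g=\sum_{b\in F}(f_B-f_{B-b})$. Almost every user has a unique best point in $B$, and only the term of that point can be nonzero.

Fix a cell $V=V_A(a)$ of positive measure. The *share* of a set $B'\subseteq B$ is $\mu(E)/\mu(V)$, where $E=V\cap\bigcup_{b\in B'}V_B(b)$. Suppose that this share is at least $0.01$. The function $\varphi=a-f_{B'}$ is concave and equals $f_A-f_B$ on $E$. The function $f_B-f_{B'}$ vanishes on $E$ and is at most $|f_A-f_B|+\varphi_+$ on $V\setminus E$. By Lemma 6(a),

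$$\int_V(f_B-f_{B'})\le\int_{V\setminus E}|f_A-f_B|+10^5\int_E|f_A-f_B|\le10^5\int_V|f_A-f_B| .\tag{1}$$

We distinguish two cases. If some $b^*$ captures $a$, then $b^*\notin F$. Hence $g\le f_B-b^*$, and (1) applies to $B'=\{b^*\}$.

Otherwise, every single point has a share below $0.99$. Then $B$ splits into sets $B_1,B_2$ with a share of at least $0.01$ each. Indeed, if one point has a share of at least $0.01$, it forms $B_1$ alone. If not, we add points to $B_1$ until its share first reaches $0.01$. Deleting one point leaves $B_1$ or $B_2$ intact, so $g\le(f_B-f_{B_1})+(f_B-f_{B_2})$, and (1) applies to both terms.

In both cases, $\int_Vg\le c\int_V|f_A-f_B|$. We sum over the cells of $A$ and use $|f_A-f_B|\le(f_S-f_A)+(f_S-f_B)$. ∎

Choosing $A$ as an optimal set of size $p$, we obtain

$$\min_{b\in B}r(B-b)\le r(B)+\frac{c\,(r(B)+\mathrm{OPT}_p)}{|B|-p}\qquad\text{for }1\le p<|B| .\tag{2}$$

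Removing several points together can cost far more than the sum of their losses, because they may be each other's only substitutes. For a suitable quarter of them, this does not happen.

**Lemma 9** *Let $|B|\ge2$ and $F\subseteq B$. There is a set $F'\subseteq F$ with $|F'|\ge|F|/4$, $F'\ne B$, and*

$$r(B\setminus F')\le r(B)+40\sum_{b\in F'}\ell_B(b).$$

*Proof.* For $b\ne b'$, let $w(b,b')=\mu(V_B(b)\cap V_{B-b}(b'))$. This is the mass of the users with first choice $b$ and second choice $b'$, so $\sum_{b'}w(b,b')=\mu(V_B(b))$.

We use the majority coloring argument of (Kreutzer et al. 2017). Order $B$ arbitrarily. In a forward pass, give each $b$ a bit such that at most half of its weight $w(b,\cdot)$ to earlier points goes to points with the same bit. In a backward pass, choose a second bit in the same way with respect to the later points. The two bits define four classes, and each point sends at most half of its weight into its own class. Let $F'$ be a largest intersection of $F$ with a class.

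Some point of $B$ has a cell of positive measure and hence sends weight out of its class. Thus $F'\ne B$.

Consider $b\in F'$ with a cell $V=V_B(b)$ of positive measure. The users in $V$ whose second choice lies outside $F'$ form a set $E$ with $\mu(E)\ge\mu(V)/2$. The concave function $\varphi=b-f_{B\setminus F'}$ is nonnegative on $V$ and equals $f_B-f_{B-b}$ on $E$. Lemma 6(a) gives $\int_V(f_B-f_{B\setminus F'})\le40\,\ell_B(b)$. Users in the cells of $B\setminus F'$ lose nothing. ∎

The next lemma accumulates inequalities of the form (2), allowing for the error of evaluations.

**Lemma 10** *Let $\gamma\ge1$, $Y\ge0$ and $1\le p\le m\le m'\le n$. Suppose that $x_m,\dots,x_{m'}\ge0$ satisfy*

$$(1-\eta)\,x_{i-1}\le x_i+\frac{\gamma\,(x_i+Y)}{i-p}\qquad\text{for }m<i\le m'.$$

*Then $x_m\le2u^\gamma x_{m'}+2(u^\gamma-1)Y$, where $u=\frac{m'-p+1}{m-p+1}$.*

*Proof.* Put $z_i=(1-\eta)^{m-i}x_i$ and note that $(1-\eta)^{-n}\le2$. With Bernoulli's inequality, we get

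$$z_{i-1}+2Y\le\Big(1+\frac\gamma{i-p}\Big)(z_i+2Y)\le\Big(\frac{i-p+1}{i-p}\Big)^{\gamma}(z_i+2Y).$$

The product of these factors telescopes to $u^\gamma$. Finally, $z_m=x_m$ and $z_{m'}\le2x_{m'}$. ∎

### Floating Search

The algorithm keeps one set $L_m$ of each size $m=1,\dots,n$. A *neighbor* is a nonempty set obtained from some $L_m$ by adding, deleting or exchanging one point.

1. Initialize by reverse greedy. Set $L_n=S$, and for $m=n,\dots,2$ let $L_{m-1}$ be the set $L_m-b$, $b\in L_m$, with the smallest evaluation.
2. While some neighbor $A$ has an evaluation below $1-\eta/2$ times that of $L_{|A|}$, replace $L_{|A|}$ by $A$.

**Definition 11 (stable)** *The family $L_1,\dots,L_n$ is stable if every neighbor $A$ satisfies $r(A)\ge(1-\eta)\,r(L_{|A|})$.*

**Lemma 12** *Floating search returns a stable family after $O(n^5\log n)$ evaluations.*

*Proof.* Let $\sigma=(1+\eta/8)/(1-\eta/8)$. The final family is stable because $(1-\eta/2)/\sigma\ge1-\eta$.

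In step 1, we have $(1-\eta)\,r(L_{i-1})\le\min_b r(L_i-b)$. By (2) and Lemma 10 with $p=m=q$ and $m'=n$, the initial sets satisfy $r(L_q)\le2n^c\,\mathrm{OPT}_q$.

A set with regret zero is never replaced. Any replacement multiplies the regret by at most $(1-\eta/2)\sigma\le1-\eta/4$. So each of the $n$ sets is replaced $O(n\log n)$ times. One scan of all neighbors takes $O(n^3)$ evaluations. ∎

From now on, we fix a stable family and write $x_m=r(L_m)$. Stability, (2) and Lemma 10 give, for $1\le p\le m\le m'\le n$,

$$x_m\le2u^c\,x_{m'}+2(u^c-1)\,\mathrm{OPT}_p,\qquad u=\frac{m'-p+1}{m-p+1}.\tag{3}$$

### Adding Points

The usual greedy argument shows that one more point removes about a $1/q$ fraction of the excess regret. This is too slow for our purpose. We show that progress can only be slow if the optimal solution has many points to spare. Let $K=100c$.

**Lemma 13** *Suppose that $m\ge q$ and $x_m>12\,\mathrm{OPT}_q$. Then $m<n$, and there is an integer $i$ with $1\le i<q$ such that*

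$$x_{m+1}\le\Big(1-\frac1{32i}\Big)x_m\qquad\text{and}\qquad\mathrm{OPT}_{q-i}\le Kx_m .$$

*Proof.* We have $m<n$ because $x_n=0$. Write $L=L_m$, $x=x_m$ and $\rho=\mathrm{OPT}_q$, and let $O$ be an optimal set of size $q$. Define

$$P=\int(f_O-f_L)_+,\qquad N=\int(f_L-f_O)_+,\qquad g(o)=\int_{V_O(o)}(f_O-f_L)_+ .$$

Then $P-N=x-\rho$, $N\le\rho$ and $\sum_{o\in O}g(o)=P$. Let $F$ be the set of points of $O$ that are free with respect to $L$.

First consider $o\in O\setminus F$. It captures some $a\in L$. Put $L'=(L-a)\cup\{o\}$. This set is a neighbor of size $m$ or a subset of $L$, so $r(L')\ge(1-\eta)x$. Pointwise, we have

$$f_{L'}-f_L\ \ge\ \mathbf 1_{V_O(o)}\,(f_O-f_L)_+-\mathbf 1_{V_L(a)}\,(a-o)_+ .$$

Indeed, where $o\ge f_L$, the left side equals $o-f_L$, which is at least the first term on the right. Where $o<f_L$, that term vanishes. There only users in $V_L(a)$ can lose utility, and they lose at most $a-o$.

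We integrate and apply Lemma 6(b) to the affine function $a-o$, with $V=V_L(a)$ and $E_o=V_L(a)\cap V_O(o)$. This gives

$$g(o)\le\eta x+\int_{V_L(a)}(a-o)_+\le\eta x+\int_{E_o}(f_L-f_O)_++\frac12\int_{E_o}|f_L-f_O| .$$

The sets $E_o$ are disjoint up to null sets. Hence $\sum_{o\notin F}g(o)\le x/8+N+(P+N)/2$, and therefore

$$\sum_{o\in F}g(o)\ \ge\ \frac{P-N}2-N-\frac x8\ \ge\ \frac{3x}8-\frac{3\rho}2\ >\ \frac x4 .$$

So $j=|F|\ge1$, which implies $q\ge2$. Some $o\in F$ has $g(o)>x/(4j)$. This point is not in $L$, and $r(L+o)\le(1-\frac1{4j})x$. By stability and $\eta\le\frac1{8j}$, we get $x_{m+1}\le(1-\frac1{8j})x$.

Finally, we apply Lemmas 8 and 9 with $B=O$ and $A=L$. They provide a set $F'\subseteq F$ of size $i$, with $j/4\le i<q$, such that

$$\mathrm{OPT}_{q-i}\le r(O\setminus F')\le\rho+40c\,(x+\rho)\le Kx .$$

Since $8j\le32i$, both claims hold. ∎

### The Approximation Guarantee

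We now walk from size $q$ up to a size with much smaller regret, and then back down. On the way back, we first compare with the optimum of size $q$. Close to $q$ this comparison becomes too weak, and we switch to an optimum of smaller size.

**Theorem 14** *There is an absolute constant $C$ such that, for every log-concave $\mu$ and every $S$, each stable family satisfies $r(L_q)\le C\cdot\mathrm{OPT}_q$ for $q=1,\dots,n$.*

*Proof.* Set

$$\theta=\frac1{16cK},\qquad t=100c,\qquad U=\frac{33t}\theta,\qquad C=13e^t .$$

Then $U<10^{23}<e^{53}$, and so $16U^c\le e^t$.

Let $X=x_q$ and $\rho=\mathrm{OPT}_q$. We may assume $X>12\rho$. Let $J$ be the largest integer below $q$ with $\mathrm{OPT}_{q-J}\le KX$. Lemma 13 with $m=q$ shows that $J\ge1$.

Let $m_2\ge q$ be the first index with $x_{m_2}\le\max(12\rho,e^{-t}X)$. It exists because $x_n=0$. If $q\le m<m_2$ and $x_m\le X$, then Lemma 13 applies, and its integer $i$ is at most $J$. By induction, $x_{m+1}\le e^{-1/(32J)}x_m$ for all $q\le m<m_2$. Consequently, $m_2\le q+32tJ$.

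Let $m_1=\min(m_2,\,q+\lfloor\theta J\rfloor)$. We apply (3) with $(p,m,m')=(q,m_1,m_2)$. Here either $u=1$ or $u\le(32tJ+1)/(\theta J)\le U$. Thus

$$x_{m_1}\le2U^c(x_{m_2}+\rho)\le\frac{e^t}8\,\big(e^{-t}X+13\rho\big)=\frac{X+C\rho}8 .$$

Next, we apply (3) with $(p,m,m')=(q-J,\,q,\,m_1)$. Now $u\le1+\theta$, so $u^c\le e^{1/(16K)}\le1+\frac1{8K}$. Thus

$$X\le3x_{m_1}+\frac{\mathrm{OPT}_{q-J}}{4K}\le3x_{m_1}+\frac X4 .$$

Together, these give $X\le4x_{m_1}\le(X+C\rho)/2$, that is, $X\le C\rho$. ∎

## Regret Minimizing Permutations

The sets $L_q$ need not be nested. We give two ways to turn them into a permutation, followed by a lower bound.

### Prefixes with Slack

Reverse greedy produces nested sets, but it may discard a point long before that point becomes valuable. We prevent this by protecting the much smaller sets $L_k$.

**Theorem 15** *Let $0<\varepsilon\le1$. From a stable family, $O(n^2)$ evaluations suffice to construct a permutation that is $(2/\varepsilon)^{O(1)}$-competitive with slack $\varepsilon$. The exponent is an absolute constant.*

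*Proof.* Let $P_m$ be the union of the sets $L_k$ with $k\in\{1,2,4,\dots\}$ and $k\le\varepsilon m/8$. Then $|P_m|\le\varepsilon m/4$ and $P_{m-1}\subseteq P_m$.

Start with $S_n=S$. Obtain $S_{m-1}$ from $S_m$ by deleting the point outside $P_m$ that leads to the smallest evaluation. These nested sets define the permutation, and by induction $P_m\subseteq S_m$ for all $m$.

Fix $q$, and let $\rho=\mathrm{OPT}_q$ and $m_0=\lfloor(1+\varepsilon)q\rfloor$. We may assume $m_0<n$. Put $m_1=\min(n,\lceil16q/\varepsilon\rceil)$. If $m_1=n$, then $r(S_{m_1})=0$. Otherwise, $S_{m_1}$ contains $L_k$ for the power of two $k\in[q,2q)$. By Theorem 14, $r(S_{m_1})\le C\rho$ in both cases.

For $m>m_0$, we have $m-q\ge\varepsilon m/2\ge2|P_m|$. So at least $(m-q)/2$ points of $S_m$ lie outside $P_m$ and are free with respect to an optimal set of size $q$. Lemma 8 gives

$$(1-\eta)\,r(S_{m-1})\le r(S_m)+\frac{2c\,(r(S_m)+\rho)}{m-q}.$$

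We apply Lemma 10 with $\gamma=2c$, $Y=\rho$ and $(p,m,m')=(q,m_0,m_1)$. As $m_0-q+1>\varepsilon q$ and $m_1\le17q/\varepsilon$, we obtain

$$r(S_{m_0})\le2(C+1)\,(17/\varepsilon^2)^{2c}\,\rho .\qquad∎$$

For $\varepsilon=1/2$, this implies $r(S_m)=O(\mathrm{OPT}_{\lceil m/2\rceil})$ for all $m$. Hence the accumulated regret of the same permutation is $O(\sum_q\mathrm{OPT}_q)$, which is within a constant factor of optimal.

### Prefixes without Slack

A small set can be moved into any other set at a cost linear in the dimension.

**Lemma 16** *In the standard setting, all nonempty $A,B\subseteq S$ satisfy*

$$\sum_{a\in A}\ \min_{b\in B}\int_{V_A(a)}(f_S-b)\ \le\ 4d\,\big(r(A)+r(B)\big).$$

*Proof.* Let $V=V_A(a)$ have positive measure and centroid $z$. Choose $b\in B$ with $b(z)=f_B(z)$, and put $\varphi=a-f_B$. Since $a-b$ is affine, $\int_V(a-b)=\mu(V)\varphi(z)$.

Let $\lambda=1-\frac1{2d}$ and $V'=(1-\lambda)z+\lambda V\subseteq V$. Then $\mu(V')=\lambda^{d-1}\mu(V)\ge\mu(V)/2$. Concavity of $\varphi$ gives

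$$\frac{\mu(V)\varphi(z)}{2d}+\lambda\int_V\varphi\ \le\ \frac{\mu(V)}{\mu(V')}\int_{V'}\varphi\ \le\ 2\int_V\varphi_+ .$$

On $V$, we have $\varphi_+\le f_S-f_B$ and $\varphi_-\le f_S-f_A$. Therefore

$$\int_V(f_S-b)\le(2d+1)\int_V(f_S-f_A)+4d\int_V(f_S-f_B).$$

Summing over the cells proves the claim. ∎

Choose for each $a\in A$ a point of $B$ that attains the minimum up to a factor 2. We call the resulting set $B'\subseteq B$ a *projection* of $A$ into $B$. It satisfies $|B'|\le|A|$ and $r(B')\le8d\,(r(A)+r(B))$. We combine projections by the nesting scheme of (Chrobak et al. 2008; Lin et al. 2010).

**Theorem 17** *In the standard setting, a stable family yields an $O(d^2)$-competitive permutation with slack $0$, using at most $n$ evaluations and $n$ projections.*

*Proof.* By scaling evaluations, we obtain numbers $y_m\in[x_m,2x_m]$. Let $q_1=1$. As long as $y_{q_i}>0$, let $q_{i+1}$ be the first index $m>q_i$ with $y_m\le y_{q_i}/(16d)$. The sequence ends at an index $q_T$ with $y_{q_T}=0$.

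Set $B_T=L_{q_T}$. For $i=T-1,\dots,1$, let $B_i$ be a projection of $L_{q_i}$ into $B_{i+1}$. Then $|B_i|\le q_i$, and downward induction gives

$$r(B_i)\le8d\,(y_{q_i}+16d\,y_{q_{i+1}})\le16d\,y_{q_i}.$$

We list first $B_1$, then $B_2\setminus B_1$, and so on, ending with $S\setminus B_T$. For $q_i\le q<q_{i+1}$, we have $B_i\subseteq S_q$ and $y_{q_i}\le16d\,y_q$. Hence $r(S_q)\le512\,Cd^2\,\mathrm{OPT}_q$. For $q\ge q_T$, the regret is zero. ∎

### A Lower Bound

The obstacle to a constant factor is a compromise product. It is by far the best single choice, but nearly useless once all specialized products are shown.

**Theorem 18** *For every $d\ge4$, there are $d+1$ points in the standard setting such that every permutation has $r(S_q)\ge\frac d{4\ln d}\,\mathrm{OPT}_q>0$ for $q=1$ or for $q=d$.*

*Proof.* Let $\tau=\frac{2\ln d}{d(d-1)}$, which is less than $1/d$. Let $s_0=(1-\tau,\dots,1-\tau)$. For $i=1,\dots,d$, let $s_i$ have a zero in coordinate $i$ and ones elsewhere. The utilities are $1-\tau$ and $1-\alpha_i$. All cells of $S$ have positive measure, so $\mathrm{OPT}_q>0$ for $q\le d$.

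For $0\le t\le1/k$, the probability that $\alpha_1,\dots,\alpha_k$ all exceed $t$ is $(1-kt)^{d-1}$. Hence $\int\min_i\alpha_i=d^{-2}$, and

$$M_k:=\int\min(\tau,\alpha_1,\dots,\alpha_k)=\frac{1-(1-k\tau)^d}{kd}.$$

For $k\in\{d-1,d\}$, we have $0\le(1-k\tau)^d\le d^{-2}$. For $i\ge1$, it follows that

$$r(\{s_0\})\le\tau,\qquad r(\{s_i\})=\frac1d-M_d\ge\frac{d-1}{d^2},$$

$$r(S-s_0)=\frac1{d^2}-M_d\le\frac1{d^4},\qquad r(S-s_i)=M_{d-1}-M_d\ge\frac{1-d^{-2}}{d(d-1)}-\frac1{d^2}=\frac1{d^3}.$$

If the permutation does not start with $s_0$, its ratio at $q=1$ is at least $\frac{(d-1)^2}{2d\ln d}\ge\frac d{4\ln d}$. Otherwise, $S_d=S-s_i$ for some $i\ge1$, and the ratio at $q=d$ is at least $d$. ∎

For $0<\varepsilon\le1/5$ and $d=\lceil1/\varepsilon\rceil-1$, a slack of $\varepsilon$ does not lengthen any prefix with $q\le d$. So the factor in Theorem 15 has to be $\Omega\big(1/(\varepsilon\log(1/\varepsilon))\big)$.

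## Average Regret Computation

It remains to implement evaluations. The regret can be exponentially small compared to the happiness. Therefore neither sampling users nor subtracting two estimated happiness volumes gives a relative error. We estimate the missing volume directly instead.

**Lemma 19** *Consider the standard setting with rational $S$, a nonempty set $A\subseteq S$, and a polytope $V\subseteq\Omega$ given by rational inequalities. Then $\int_V(f_S-f_A)$ can be estimated up to relative error $\xi$, with failure probability $\beta$, in time polynomial in the input length, $1/\xi$ and $\log(1/\beta)$.*

*Proof.* Parametrize $\Omega$ by its first $d-1$ coordinates. For $s\in S$, let

$$Q_s=\{(\alpha,y):\ \alpha\in V\cap V_S(s),\ \ a(\alpha)\le y\le s(\alpha)\text{ for all }a\in A\}\subset\mathbb R^d .$$

The integral equals $(d-1)!\sum_s\mathrm{vol}(Q_s)$, and each $Q_s$ is a polytope with polynomially many rational inequalities. Linear programming decides whether $Q_s$ has volume zero. If it does not, linear programming also provides an inscribed and a circumscribed ball of polynomial encoding length.

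Given these balls and a membership test, the algorithm of Dyer, Frieze, and Kannan (1991) estimates the volume of a convex body up to relative error $\xi$ with failure probability $\beta/n$. Its running time is polynomial in the dimension, the encoding length, $1/\xi$ and $\log(n/\beta)$. All summands are nonnegative, so the sum has relative error at most $\xi$. ∎

**Theorem 20** *There is a randomized algorithm that, given a rational set $S\subset\mathbb R^d_+$, outputs sets $L_1,\dots,L_n$ with $|L_q|=q$ such that, with probability at least $1-\beta$,*

$$r_{avg}(L_q,S)\le C\min_{A\subseteq S,\ |A|=q}r_{avg}(A,S)\qquad\text{for all }q .$$

*Here $C$ is an absolute constant. The running time is polynomial in $n$, $d$, the bit length of the input and $\log(1/\beta)$. The permutations of Theorems 15 and 17 can also be computed in randomized polynomial time.*

*Proof.* Lemma 19 implements evaluations with $V=\Omega$, and projections with $V$ a cell and $A=\{b\}$. As long as all estimates are accurate, Lemma 12 and Theorems 15 and 17 bound their number by a polynomial $N(n)$. We compute each estimate with failure probability $\beta/N(n)$ and stop if that number is exceeded. The claim follows from a union bound and Theorem 14. ∎

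The same argument applies to the uniform measure on the unit ball. There $\int f_A$ is proportional to the mean width of the convex hull of $A$, and each $Q_s$ is a rational polyhedral cone cut off by $\|\alpha\|_2\le1$. So from a rational polytope of any dimension, given by its vertices, we can select $q$ vertices that minimize the loss in mean width up to the factor $C$.

## Conclusions and Future Work

Under log-concave preferences, average regret admits a constant-factor approximation that is independent of the dimension. A single permutation achieves this for all sizes if the prefixes may be slightly longer, and in general only then.

Our proof gives $C=13e^{2\cdot10^7}$. We have neither optimized this value nor tested floating search experimentally. The main open question is the best factor achievable in time polynomial in $d$, since Theorem 5 does not exclude an approximation scheme. For permutations without slack, the gap between $d/\log d$ and $d^2$ remains. Our analysis also does not cover the average $k$-regret for $k\ge2$ or the average regret ratio.
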